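# A Short Proof of the Dimension Formula for Hierarchical Latent Class Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension of a graphical model with hidden variables can be smaller than its number of free parameters. Kočka & Zhang (2002) showed that, for a regular hierarchical latent class (HLC) model, the difference between the two is the sum of the corresponding differences for the local latent class (LC) models. We give a short, self-contained proof of this result in full generality. The difference is the dimension of the null space of a Jacobian matrix. Cutting the tree at an edge writes the observed distribution as a product of three matrices. The product rule and one left inverse then show that the null space for the whole model is the direct sum of the null spaces for its two parts.

## 1 INTRODUCTION

Scores for model selection usually charge a model for its dimension. If some variables are hidden, the parameters can often be moved without changing the observed distribution, so counting them overstates the dimension.

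Geiger *et al.* (1996) proposed to use the *effective dimension* instead. This is the generic rank of the Jacobian of the map from the parameters to the observed distribution. The number of rows of this matrix is exponential in the number of observed variables, so a direct computation is possible only for small models.

Kočka & Zhang (2002, Theorem 5 and Corollary 4.1) reduced the computation for the HLC models of Zhang (2002) to computations for LC models. Their proof splits the model into two overlapping submodels, chooses compatible bases among the columns of the two Jacobians, and shows that together these give a basis for the whole model. Linear independence is established twice by contradiction, first for the shared columns and then for all the chosen ones. Each time, parameters are set to deterministic values and selected rows of the Jacobian are examined.

Zhang & Kočka (2004) gave a more detailed proof along the same lines, arranged as three lemmas, a corollary and three claims. These two are the only earlier proofs that we know.

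In this paper we work with null spaces rather than column spaces, and we write down an isomorphism that gives the formula directly. No bases are chosen, no rows are selected and there is no argument by contradiction. The Jacobians are evaluated at a single generic point. Regularity enters the formula only through the ranks of two conditional probability tables.

Several ingredients are borrowed. The deterministic encoding in Lemma 3.1 and the relation between the Jacobians of the model and its submodels are due to Kočka & Zhang (2002). Using the joint table of an edge as a parameter is due to Zhang & Kočka (2004). Gluing tree models by matrix multiplication is standard in phylogenetics (Allman & Rhodes 2008, Draisma & Kuttler 2009). Differentiating a product of three matrices and isolating the terms with one-sided inverses is familiar from low-rank approximation (Koch & Lubich 2007). Our contribution is to observe that this last device splits the null space, which replaces the main part of the earlier proofs. The proof below assumes no result from any of these papers.

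## 2 BASIC CONCEPTS

This section fixes the notation, which mostly follows Kočka & Zhang (2002).

### 2.1 TREES AND GRAPHICAL MODELS

Each node $X$ of a tree is a variable with a finite number $|X|$ of states. For a set $R$ of nodes, $|R|=\prod_{X\in R}|X|$ is the number of joint states. We write $Ne(X)$ for the set of neighbours of $X$.

Choose a root and direct the edges away from it. The resulting *Bayesian network* $M$ has a probability table for the root and a conditional table for every other node given its parent. Their product is the joint distribution. The number of free parameters in the tables is the *standard dimension* $ds(M)$.

### 2.2 LC AND HLC MODELS

An *HLC model* is such a network in which the nodes with exactly one neighbour are observed and the others are hidden. It is an *LC model* if it has just one hidden node. The *local LC model* of a hidden node $Y$ has $Y$ as its hidden node and $Ne(Y)$ as its observed nodes.

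An HLC model is *regular* if every hidden node $Y$ satisfies

$$|Y|\le \frac{|Ne(Y)|}{\max_{V\in Ne(Y)}|V|},$$

with strict inequality when $Y$ has exactly two neighbours and at least one of them is hidden.

### 2.3 EFFECTIVE DIMENSION

A matrix whose entries are polynomials in some parameters attains its largest rank almost everywhere, because a minor that is not identically zero vanishes only on a set of measure zero. This applies to the Jacobian $J$ of the map from the free parameters of $M$ to the distribution of the observed variables. Its largest rank is the *effective dimension* $de(M)$. Since $J$ has $ds(M)$ columns, almost everywhere

$$ds(M)-de(M)=\dim\ker J. \tag{1}$$

Let $X$ be the root and $Z$ a child of $X$. We may replace the tables $P(X)$ and $P(Z|X)$ by the single table $P(X,Z)$. On positive tables this is a smooth change of coordinates with a smooth inverse, so it changes neither $ds$ nor $de$. The same holds for the passage from $P(X,Z)$ to $P(Z)$ and $P(X|Z)$, which moves the root to $Z$. Hence neither dimension depends on the root.

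## 3 DIMENSION OF HLC MODELS

An example from Kočka & Zhang (2002) illustrates what is to be proved. Join a hidden node with five states to one binary leaf and two ternary hidden nodes, and give each ternary node two binary leaves. They report $ds=41$ and $de=23$, so the null space in (1) has dimension 18. For the three local LC models the null spaces have dimensions 12, 3 and 3. We shall see that the first space is always the direct sum of the local ones. We begin with the one consequence of regularity that we need.

LEMMA 3.1
*Let $X$ and $Z$ be adjacent hidden nodes of a regular HLC model. Delete the edge between them, and let $T$ be the component containing $X$, directed away from $X$. Let $O_T$ be the set of observed nodes in $T$. Then the $|O_T|\times|X|$ matrix $P(O_T|X)$ has rank $|X|$ for almost all values of the conditional tables on the edges of $T$.*

**Proof:** The children in $T$ of a hidden node $Y$ are all but one of its neighbours in the model. By regularity they have at least $|Y|$ joint states. For each such $Y$, choose an injection from the states of $Y$ to the joint states of its children, and let every child take the prescribed value with probability one.

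Now the state of $X$ determines the state of $O_T$. It can also be recovered from the state of $O_T$, by inverting the injections from the leaves upwards. So the columns of $P(O_T|X)$ are distinct unit vectors, and the rank is $|X|$ for these tables. The entries are polynomials in the parameters, so the rank is $|X|$ almost everywhere. □

THEOREM 1 *(Kočka & Zhang 2002)*
*Let $M$ be a regular HLC model with hidden root $X$, and let $Z$ be a hidden child of $X$. Let $N_1$ and $N_2$ be the sets of remaining nodes on the $X$ side and on the $Z$ side of the edge $X\to Z$. Let $M_1$ and $M_2$ be the HLC models induced by $N_1\cup\{X,Z\}$ and $N_2\cup\{X,Z\}$, so that $Z$ is observed in $M_1$ and $X$ is observed in $M_2$. Then $M_1$ and $M_2$ are regular, and*

$$ds(M)-de(M)=ds(M_1)-de(M_1)+ds(M_2)-de(M_2).$$

**Proof:** A hidden node of $M_1$ or $M_2$ is hidden in $M$ and has the same neighbours there, so both submodels are regular. The formula takes three steps. We write the three models as matrix products, differentiate the products, and match the null spaces.

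**I.** Let $O_1$ and $O_2$ be the sets of observed nodes in $N_1$ and $N_2$. Let $\alpha$ and $\beta$ be the vectors of free parameters in the tables of the nodes in $N_1$ and $N_2$. Put

$$A=P(O_1|X),\qquad W=P(X,Z),\qquad B=P(O_2|Z),$$

arranged as matrices of sizes $|O_1|\times|X|$, $|X|\times|Z|$ and $|Z|\times|O_2|$. The matrix $A$ depends only on $\alpha$, and $B$ only on $\beta$. The models $M$, $M_1$ and $M_2$ have parameters $(\alpha,W,\beta)$, $(\alpha,W)$ and $(W,\beta)$. Their observed distributions are

$$P(O_1,O_2)=AWB,\qquad P(O_1,Z)=AW,\qquad P(X,O_2)=WB.$$

Fix positive parameters at which (1) holds for all three models, $A$ has independent columns and $B$ has independent rows. By Lemma 3.1, applied to each side of the edge, almost every choice will do. Let $L$ be a matrix with $LA=I$.

**II.** A direction in the parameter space of $M$ is a triple $(a,U,b)$. Here $a$ and $b$ are directions for $\alpha$ and $\beta$, and $U$ is an $|X|\times|Z|$ matrix whose entries sum to zero. Directions for $M_1$ and $M_2$ are pairs $(a,U_1)$ and $(U_2,b)$ of the same kind. Write $A_a$ and $B_b$ for the derivatives of $A$ along $a$ and of $B$ along $b$. By the product rule, the null spaces of the three Jacobians are given by

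$$K:\qquad A_aWB+AUB+AWB_b=0, \tag{2}$$

$$K_1:\qquad A_aW+AU_1=0, \tag{3}$$

$$K_2:\qquad U_2B+WB_b=0. \tag{4}$$

Whenever $U=U_1+U_2$, equation (2) reads

$$(A_aW+AU_1)\,B+A\,(U_2B+WB_b)=0. \tag{5}$$

Hence there is a linear map

$$K_1\oplus K_2\to K,\qquad \big((a,U_1),(U_2,b)\big)\mapsto(a,\,U_1+U_2,\,b).$$

**III.** We show that each $(a,U,b)\in K$ has exactly one preimage. Multiplying (3) on the left by $L$ shows that the only candidate is given by

$$U_1=-LA_aW,\qquad U_2=U-U_1.$$

For this choice $L(A_aW+AU_1)=0$, so multiplying (5) on the left by $L$ gives (4). What remains of (5) is $(A_aW+AU_1)B=0$. This gives (3), because the rows of $B$ are independent.

Finally, every column of $A$ sums to one for all $\alpha$, so every column of $A_a$ sums to zero. Adding up all entries in (3) therefore shows that the entries of $U_1$ sum to zero, and then so do those of $U_2$. The candidate thus lies in $K_1\oplus K_2$.

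Hence $\dim K=\dim K_1+\dim K_2$, which by (1) is the stated formula. □

COROLLARY 3.1 *(Kočka & Zhang 2002)*
*Let $M$ be a regular HLC model with set of hidden nodes $H$, and let $M_Y$ be the local LC model of $Y\in H$. Then*

$$ds(M)-de(M)=\sum_{Y\in H}\big(ds(M_Y)-de(M_Y)\big).$$

**Proof:** We use induction on the number of hidden nodes. If there is only one, $M$ is its own local LC model. If there are more, then two of them are adjacent. Move the root to one of these two and apply Theorem 1. The models $M_1$ and $M_2$ are regular and have fewer hidden nodes. Each $Y\in H$ is hidden in exactly one of them and has the same local LC model there as in $M$. Adding the formulas for $M_1$ and $M_2$ gives the result. □

Steps II and III use no property of the chosen parameters except the ranks of $A$ and $B$. Thus $K\cong K_1\oplus K_2$ at every positive parameter value where these ranks are $|X|$ and $|Z|$. This holds even if the model is irregular, or if the Jacobians have less than their generic rank there. In particular, the formula does not need the strict inequality in the definition of regularity.

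Some condition is needed, however. Take the chain $O_1 - X - Z - O_2$ with binary ends and ternary hidden nodes. Each of $M$, $M_1$ and $M_2$ can represent every distribution of its observed variables. The difference $ds-de$ is therefore $14-3=11$ for $M$, but $11-5=6$ for each of the two submodels.

## 4 CONCLUSIONS

The gap between the standard and the effective dimension counts the independent directions in which the parameters can move without changing the observed distribution to first order. At a generic point of a regular HLC model, each such direction splits uniquely into one for each side of an edge between hidden nodes. The splitting is given by the formula $U_1=-LA_aW$, and regularity supplies the two ranks that make it valid. This proves the decomposition theorem of Kočka & Zhang, and with it the reduction from HLC models to LC models, for all regular trees and all numbers of states.

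## References

Allman, E. S. & Rhodes, J. A. (2008). Phylogenetic ideals and varieties for the general Markov model. *Advances in Applied Mathematics* 40, 127–148. arXiv:math/0410604.

Draisma, J. & Kuttler, J. (2009). On the ideals of equivariant tree models. *Mathematische Annalen* 344, 619–644.

Geiger, D., Heckerman, D. & Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*.

Koch, O. & Lubich, C. (2007). Dynamical low-rank approximation. *SIAM Journal on Matrix Analysis and Applications* 29, 434–454.

Kočka, T. & Zhang, N. L. (2002). Dimension correction for hierarchical latent class models. *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.0578.

Zhang, N. L. (2002). Hierarchical latent class models for cluster analysis. *Proceedings of the 18th National Conference on Artificial Intelligence*.

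Zhang, N. L. & Kočka, T. (2004). Effective dimensions of hierarchical latent class models. *Journal of Artificial Intelligence Research* 21, 1–17. arXiv:1107.0027.
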